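# A Short Proof of the Value-of-Information Identity for the Censored Newsvendor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the finite-horizon Bayesian newsvendor who sets prices and stock levels for a perishable product and observes only sales. The main theorem of Bisi and Dada (2005) expresses the marginal expected value of information as a hazard rate times a difference of two profits, and gives a first-order condition for the optimal stocking factor. We derive both statements from one inequality, obtained by holding fixed the entire plan that is optimal after a stockout. No posterior distribution or optimal decision is differentiated, and there is no recursion on derivatives. We use three assumptions that are implicit in the original proof: optimal policies exist, expectations converge, and Leibniz's rule applies at the point considered. Under them, the identity holds at every positive stocking factor where the marginal value is defined, and the marginal value is automatically defined at an optimum. We verify the Leibniz assumption for Weibull demand with a gamma prior, and almost everywhere for arbitrary densities when optimal decisions are bounded.

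**Key words:** Inventory. Censored demand. Bayesian learning. Value of information. Envelope theorem.

&nbsp;

A retailer who sells out learns only that demand reached the stock on hand. One more unit on the shelf might have revealed the exact demand, and so improved every later price and order. The stocking decision should reflect the value of this information as well as the usual costs of overage and underage.

Theorem 1 of Bisi and Dada (2005), hereafter BD, computes this value for a perishable product with price-dependent demand. It equals the hazard rate at the stocking factor, multiplied by the profit lost by acting as if demand had been censored when it exactly matched the stock. Our goal is a proof that is as short as this description suggests.

The incentive to stock more in order to learn has been studied at a fixed price by Harpaz, Lee and Winkler (1982), Lariviere and Porteus (1999), and Ding, Puterman and Bisi (2002). Lu, Song and Zhu (2008) obtained the fixed-price form of the identity independently of BD. Chen (2010) gave a recursive formula for the corresponding derivative. The simplest earlier treatment that we know is that of Bensoussan, Çakanyıldırım and Sethi (2009). They remove the denominators of Bayes' rule by using unnormalized probabilities, and reprove the fixed-price inequality between optimal and myopic orders. They also prove that an optimal policy exists, which we assume.

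As far as we know, the earlier general arguments all follow the effect of today's observation through the dynamic programming recursion. BD differentiate the censored value function, apply an envelope step to the next decision, differentiate the updated densities, regroup, and repeat in the following period. This occupies their Equations (39)–(64). Unnormalized probabilities simplify the recursion but retain it.

We treat all future decisions as a single choice. Once that choice is fixed, the censoring point appears only as a limit of integration. This gives an inequality with a two-line proof (Lemma 2), from which both parts of the theorem follow by elementary calculus. We keep BD's implicit assumptions of existence, integrability and Leibniz's rule. We do not need optimal decisions to be unique or differentiable, or profit to be concave in price. The stock-more result follows from the same inequality without any differentiation.

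The general ideas that we use are known. Writing a Bayesian value function as a maximum of linear functions of the belief is standard (Smallwood and Sondik 1973). Freezing a maximizer in an arbitrary choice set is the envelope argument of Milgrom and Segal (2002). Obtaining differentiability from two touching bounds is due to Benveniste and Scheinkman (1979) and, in the form used here, to Clausen and Strub (2020). That a finer observation cannot hurt is the principle of Blackwell (1953). Our contribution is to apply these ideas to the whole continuation plan of the censored newsvendor. The proof of Theorem 1 invokes no result from these papers or from BD.

In §1 we describe the model, and in §2 we state the inequality and the theorem. In §3 we apply the same argument to the information term for non-perishable inventory. In §4, which the earlier sections do not use, we check the Leibniz assumption in two settings. We conclude in §5. All proofs are in the Appendix.

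## 1 The Bayesian Model of the Censored Newsvendor

There are $N$ periods. At price $r_n$, demand in period $n$ is

$$D_n=d_1(r_n)+d_2(r_n)X_n,\qquad d_2>0. \tag{1}$$

Given an unknown parameter $\theta$, the shocks $X_1,\dots,X_N$ are non-negative and independent, with a common density $f(x|\theta)$ that is jointly measurable. The unit purchase cost $c$, salvage value $h$ and shortage penalty $p$ satisfy $h<c<p$.

**Actions.** The newsvendor chooses a price $r_n\ge 0$ and a stocking factor $z_n\ge0$, and stocks $d_1(r_n)+d_2(r_n)z_n$ units. Sales then reveal $x_n=\min(X_n,z_n)$. Nothing below changes if prices are restricted to a subset of $[0,\infty)$, so the fixed-price model is included.

**States.** The state $\hat\pi_n$ is the current distribution of $\theta$. When $n$ and $\hat\pi_n$ are fixed, we write

$$g(x)=\int f(x|\theta)\,\hat\pi_n(d\theta)$$

for the predictive density of $X_n$, and $G$ for its distribution function. These are $\hat g_n$ and $\hat G_n$ in BD. After an exact observation $X_n=x$, the next state is $f(x|\theta)\hat\pi_n(d\theta)/g(x)$. After a stockout at $z$, it is the conditional distribution of $\theta$ given $X_n\ge z$.

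**Expected Profit.** The profit realized in one period is

$$\rho(z,r,X)=(r-c)d_1(r)+d_2(r)\big[(r-c)z-(r-h)(z-X)^+-p(X-z)^+\big]. \tag{2}$$

Its expectation in state $\hat\pi_n$ is denoted by $M(\hat\pi_n,z,r)$.

**Optimality Equations.** Let $V_n$ be the optimal value function, with $V_{N+1}=0$. Write $V_{n+1}(x)$ for the value of the state reached after observing $X_n=x$, and $V^c_{n+1}(z)$ for the value of the state reached after a stockout at $z$. The optimal future profit is

$$I_n(z)=\int_0^z V_{n+1}(x)g(x)\,dx+[1-G(z)]V^c_{n+1}(z), \tag{3}$$

and

$$V_n(\hat\pi_n)=\max_{z,r}\big\{M(\hat\pi_n,z,r)+I_n(z)\big\}. \tag{4}$$

A product is read as zero when its factor $g(x)$ or $1-G(z)$ vanishes.

**Standing Assumptions.** Throughout the paper, the maxima in (4) are attained by measurable decision rules, and the expectations that we write, including $E[X_n]$, converge absolutely.

## 2 The Problem with Perishable Inventory

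Fix $n\le N-1$ and the state $\hat\pi_n$. As in Equation (17) of BD, the *marginal expected value of information* is

$$i_n(z)=\frac{I_n'(z)}{1-G(z)}. \tag{5}$$

It is defined when $G(z)<1$ and $I_n$ is differentiable at $z$.

A *plan* $\sigma$ specifies the action $(z_k,r_k)$ of each period $k=n+1,\dots,N$ as a measurable function of $x_{n+1},\dots,x_{k-1}$. Its realized profit

$$R_\sigma=\sum_{k=n+1}^N\rho(z_k,r_k,X_k)$$

is a function of $X_{n+1},\dots,X_N$ alone. A plan designed for one belief can therefore be carried out under any other. The first lemma is the usual principle of optimality.

**Lemma 1.** *For every belief $\pi$ at the start of period $n+1$, we have $V_{n+1}(\pi)=\max_\sigma E_\pi[R_\sigma]$.*

Since the shocks are independent given $\theta$, conditioning on $X_n$ affects the later shocks only through the posterior. Lemma 1 thus gives

$$V_{n+1}(x)=\max_\sigma E[R_\sigma\mid X_n=x],\qquad V^c_{n+1}(z)=\max_\sigma E[R_\sigma\mid X_n\ge z]. \tag{6}$$

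Let $\sigma_z$ be any plan that attains the second maximum. If $G(z)=1$, take $\sigma_z=\sigma_0$. Define

$$U_z(x)=E[R_{\sigma_z}\mid X_n=x],\qquad \ell_z(x)=g(x)\big[V_{n+1}(x)-U_z(x)\big]. \tag{7}$$

The bracket is the loss from following the stockout plan when the shock was in fact $x$. By (6), $\ell_z\ge0$.

The number $U_z(z)$ is the quantity that BD denote by $V_{n+1}(z)|_{z_{n+1}=z^{*c}_{n+1}}$ and write out in their Equation (64). There, as here, all later decisions are those that are optimal after the censored observation, and their profit is averaged under the exact observation (see their Equations (52) and (61)).

The following inequality is the main step. As usual, $\int_z^t=-\int_t^z$ when $t<z$.

**Lemma 2.** *For all $z,t\ge0$,*

$$I_n(t)-I_n(z)\ \ge\ \int_z^t\ell_z(x)\,dx. \tag{8}$$

To pass to derivatives we need Leibniz's rule for the right side.

**Condition L at $z$.** *The function $t\mapsto\int_z^t\ell_z(x)\,dx$ has derivative $\ell_z(z)$ at $t=z$.*

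This holds whenever $\ell_z$ is continuous at $z$. It adds nothing to what BD use. They apply Leibniz's rule to the integral of $gV_{n+1}$ in their Equation (17). They apply it to the integral of $gU_z$, one period at a time, when they differentiate under the integral signs in their Equations (47)–(58). No pointwise statement can do without a condition of this kind: doubling $f(z|\cdot)$ at the single point $z$ doubles $\ell_z(z)$ and leaves $I_n$ unchanged.

We can now state Theorem 1 of BD.

**Theorem 1.** *Let $1\le n\le N-1$.*

*(a) If $z>0$, Condition L holds at $z$, and $i_n(z)$ is defined, then*

$$i_n(z)=\frac{g(z)}{1-G(z)}\big[V_{n+1}(z)-U_z(z)\big]. \tag{9}$$

*(b) Let $(z,r)$ be any optimal action in period $n$. Then $z>0$. If Condition L holds at $z$, then $i_n(z)$ is defined and*

$$d_2(r)(c-h)G(z)=[1-G(z)]\big[d_2(r)(r+p-c)+i_n(z)\big]. \tag{10}$$

Equations (9) and (10) are Equations (18) and (19) of BD, who write the optimal price as $r_n(z)$. In part (b), the interiority of the optimum and the differentiability of $I_n$ there are conclusions.

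BD obtain the derivative at other points from the chain rule, treating the optimal future decisions as differentiable functions of $z$. Continuity of the loss is enough.

**Proposition 1.** *If $(t,x)\mapsto\ell_t(x)$ is continuous at $(z,z)$, then $I_n'(z)$ exists and equals $\ell_z(z)$. Hence (9) holds if $G(z)<1$. This includes $z=0$, with the derivative taken from the right.*

The stock-more result, Corollary 1 of BD, needs neither Condition L nor any derivative.

**Corollary 1.** *(a) The function $I_n$ is non-decreasing.*

*(b) Suppose that the single-period problem $\max_{z,r}M(\hat\pi_n,z,r)$ has a unique optimal stocking factor $z_n^{BN}$. Then every optimal stocking factor satisfies $z_n^*\ge z_n^{BN}$, with equality in period $N$.*

The next example shows the terms of (9) explicitly.

**Example 1.** Take $N=2$, a fixed price $r$, $d_1=0$ and $d_2=1$. Let the shocks be exponential with rate $\theta$, and let $\theta$ be gamma with shape $\alpha>1$ and rate $\beta$. Put

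$$q_\alpha=\Big(\frac{r+p-h}{c-h}\Big)^{1/\alpha}-1,\qquad k_\alpha=r-c-\alpha(c-h)q_\alpha .$$

The plan $\sigma_z$ stocks $(\beta+z)q_\alpha$, and

$$V_2^c(z)=\frac{(\beta+z)k_\alpha}{\alpha-1},\qquad V_2(z)=\frac{(\beta+z)k_{\alpha+1}}{\alpha},\qquad U_z(z)=\frac{(\beta+z)k_\alpha}{\alpha}.$$

The hazard rate is $\alpha/(\beta+z)$, so (9) gives $i_1(z)=k_{\alpha+1}-k_\alpha$. Direct differentiation of (3) gives the same value.

## 3 The Problem with Non-perishable Inventory

When leftovers are carried forward at a holding cost, the state also includes the initial inventory. BD split the derivative of the future profit into a leftover term and an information term. Let $V_{n+1}(x,0)$ and $V_{n+1}^c(z,0)$ be the optimal values with zero initial inventory, after an exact and a censored observation respectively. The information term, their Equation (34), can be written as

$$\tilde I_n'(z)=g(z)V_{n+1}(z,0)+\frac{d}{dz}\Big\{[1-G(z)]V^c_{n+1}(z,0)\Big\}. \tag{11}$$

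They evaluate it by repeating the proof of their Theorem 1. Our argument also carries over, because a stockout leaves no inventory whatever the stocking factor was. Let $\tilde U_z(x)$ be the expected profit, given $X_n=x$ and zero initial inventory, of a plan that is optimal after a stockout at $z$.

**Theorem 2.** *Let $z>0$. Suppose that the derivative in (11) exists and that $g\tilde U_z$ is continuous at $z$. Then*

$$\tilde I_n'(z)=g(z)\big[V_{n+1}(z,0)-\tilde U_z(z)\big]\ge0.$$

This is Equation (70) of BD. We do not revisit their leftover term.

## 4 The Cases of Bounded Decisions and Weibull Demand

We return to perishable inventory and give two settings in which Condition L can be checked.

### 4.1 Bounded Decisions

With bounded decisions, the identity holds almost everywhere without any smoothness of the density.

**Proposition 2.** *Suppose that the optimal plans in (6), including the plans $\sigma_z$, are chosen with actions in one set on which $z$, $r$, $d_1(r)$ and $d_2(r)$ are bounded.*

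*(a) If $f(\cdot|\theta)$ is continuous at $z>0$ for $\hat\pi_n$-almost every $\theta$, and is bounded near $z$ uniformly in $\theta$, then Condition L holds at $z$.*

*(b) For any density $f$, the value $i_n(z)$ is defined and satisfies (9) at almost every $z$ with $G(z)<1$.*

### 4.2 Weibull Demand

For the Weibull family no bound on decisions is needed. The case $\lambda=1$ contains Example 1 of BD.

**Proposition 3.** *Let $f(x|\theta)=\lambda\theta x^{\lambda-1}e^{-\theta x^\lambda}$ with $\lambda>0$ known, and let $\hat\pi_n$ be a gamma distribution. Under the standing assumptions, Condition L holds at every $z>0$.*

## 5 Conclusion

The value-of-information identity rests on one comparison. A newsvendor who moves the stocking factor from $z$ to $t$ may still respond to a stockout with the plan designed for $z$. If she does, her future profit changes only when the shock falls between $z$ and $t$, and the expected change is the integral in (8). The sign of this integral gives the stock-more result. Under Condition L, its derivative gives the identity, and comparison with the current profit gives the first-order condition.

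The length of the horizon and the form of future profits play no role in this comparison. We have assumed that optimal policies exist, and we have not addressed how to compute them.

## Appendix

**Proof of Lemma 1.** Run a plan $\sigma$ from $\hat\pi_{n+1}=\pi$, and let $\hat\pi_k$ be the successive posteriors. By (4),

$$E_\pi\big[\rho(z_k,r_k,X_k)+V_{k+1}(\hat\pi_{k+1})\big]\le E_\pi\big[V_k(\hat\pi_k)\big],$$

with equality if $\sigma$ takes a maximizing action in period $k$. Summing over $k=n+1,\dots,N$ gives $E_\pi[R_\sigma]\le V_{n+1}(\pi)$. For fixed $\pi$, the maximizing actions are functions of the past observations. They therefore form a plan, and it attains equality. ∎

**Proof of Lemma 2.** The plan $\sigma_z$ is available after a stockout at $t$. Hence, by (6),

$$[1-G(t)]V^c_{n+1}(t)\ \ge\ E\big[R_{\sigma_z}\mathbf 1_{\{X_n\ge t\}}\big]=\int_t^\infty U_z(x)g(x)\,dx, \tag{12}$$

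with equality at $t=z$. Substituting in (3) gives

$$I_n(t)-I_n(z)\ \ge\ \int_z^tV_{n+1}\,g\,dx+\int_t^\infty U_z\,g\,dx-\int_z^\infty U_z\,g\,dx=\int_z^t\ell_z\,dx. \qquad ∎$$

**Proof of Theorem 1.** (a) By Lemma 2, the function $t\mapsto I_n(t)-\int_z^t\ell_z(x)\,dx$ has a minimum at the interior point $t=z$. It is differentiable there, so $I_n'(z)=\ell_z(z)$. Dividing by $1-G(z)$ gives (9).

(b) Hold the price at $r$ and put $m(t)=M(\hat\pi_n,t,r)$. Since $G$ is continuous, (2) gives

$$m'(t)=d_2(r)\big\{(r+p-c)[1-G(t)]-(c-h)G(t)\big\}. \tag{13}$$

By Lemma 2 and the optimality of $(z,r)$,

$$\int_z^t\ell_z(x)\,dx\ \le\ I_n(t)-I_n(z)\ \le\ m(z)-m(t)\qquad\text{for all }t\ge0. \tag{14}$$

Suppose that $z=0$. Then the left side is non-negative, while the right side is negative for small $t>0$ because $m'(0)=d_2(r)(r+p-c)>0$. Hence $z>0$.

Under Condition L, both outer functions in (14) are differentiable at $t=z$, and both vanish there. Their difference has a minimum at $z$, so their derivatives agree. The function between them is then differentiable at $z$ with the same derivative:

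$$I_n'(z)=\ell_z(z)=-m'(z).$$

If $G(z)=1$, then $I_n$ is constant on $[z,\infty)$, which contradicts $-m'(z)=d_2(r)(c-h)>0$. Thus $G(z)<1$ and $i_n(z)$ is defined. By (5) and (13), the equation $I_n'(z)=-m'(z)$ is (10). ∎

**Proof of Proposition 1.** Apply Lemma 2 as stated, and again with $z$ and $t$ exchanged:

$$\int_z^t\ell_z(x)\,dx\le I_n(t)-I_n(z)\le\int_z^t\ell_t(x)\,dx.$$

After division by $t-z$, both outer terms tend to $\ell_z(z)$ as $t\to z$. ∎

**Proof of Corollary 1.** Part (a) follows from (8) and $\ell_z\ge0$. For part (b), an action with $z<z_n^{BN}$ earns strictly less in period $n$ than the myopic optimum. By (a), it earns no more afterwards, so it is not optimal. In period $N$, (4) is the single-period problem. ∎

**Proof of Theorem 2.** Consider the plans that start from zero inventory and order a non-negative quantity after every history. The leftover $d_2(r_k)(z_k-x_k)$ is determined by actions and observations. Hence neither this class of plans nor their realized profits depend on the belief. The proof of Lemma 1 applies with inventory added to the state. As in (12),

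$$[1-G(t)]V^c_{n+1}(t,0)-\int_t^\infty\tilde U_z(x)g(x)\,dx\ \ge\ 0,$$

with equality at $t=z$. The derivative of the left side therefore vanishes at $z$, so the derivative in (11) equals $-g(z)\tilde U_z(z)$. The sign follows because $V_{n+1}(z,0)$ is the maximum over the same class of plans. ∎

**Proof of Proposition 2.** Put $w_\sigma(\theta)=E[R_\sigma\mid\theta]$. By Bayes' rule,

$$g(x)E[R_\sigma\mid X_n=x]=\int w_\sigma(\theta)f(x|\theta)\,\hat\pi_n(d\theta). \tag{15}$$

By (2), there is a constant $C$ such that every plan with actions in the given set satisfies

$$|w_\sigma(\theta)|\le B(\theta):=C\big(1+E[X_n\mid\theta]\big).$$

The function $B$ is $\hat\pi_n$-integrable. Between the points $z$ and $x$, each of the corresponding functions (15) changes by at most

$$\delta(x,z)=\int B(\theta)\,\big|f(x|\theta)-f(z|\theta)\big|\,\hat\pi_n(d\theta).$$

The same bound holds for their maximum $gV_{n+1}$. Therefore $|\ell_z(x)-\ell_z(z)|\le2\delta(x,z)$.

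(a) By dominated convergence, $\delta(x,z)\to0$ as $x\to z$. So $\ell_z$ is continuous at $z$.

(b) We use the vector form of Lebesgue's differentiation theorem (Diestel and Uhl 1977, Chapter II). It states that if $\varphi$ is a Bochner integrable function from an interval to a Banach space, then for almost every $z$,

$$\frac1{t-z}\int_z^t\|\varphi(x)-\varphi(z)\|\,dx\to0\qquad\text{as }t\to z.$$

Take $\varphi(x)=f(x|\cdot)$ in $L^1(B\,d\hat\pi_n)$. This function is Bochner integrable because $f$ is jointly measurable and $\int_0^\infty\|\varphi(x)\|\,dx=\int B\,d\hat\pi_n<\infty$. Since $\|\varphi(x)-\varphi(z)\|=\delta(x,z)$, Condition L holds almost everywhere. By Corollary 1(a), $I_n$ is monotone and hence differentiable almost everywhere. Theorem 1(a) completes the proof. ∎

**Proof of Proposition 3.** Since $ue^{-u}\le1/e$, we have $f(x|\theta)\le\lambda/(ex)$ for all $\theta$. Also $\int|w_{\sigma_z}|\,d\hat\pi_n\le E|R_{\sigma_z}|<\infty$. By (15) and dominated convergence, $g$ and $gU_z$ are continuous on $(0,\infty)$.

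It remains to show that $V_{n+1}(x)$ is continuous. We use the rescaling of Scarf (1960) and Azoury (1985), which Lariviere and Porteus (1999) extended to censored demand. Let $\hat\pi_n$ have shape $\alpha$ and rate $\beta$. Given $X_n=x$, the parameter $\theta$ is gamma with shape $\alpha+1$ and rate $s^\lambda$, where $s=(\beta+x^\lambda)^{1/\lambda}$. The joint law of the rescaled shocks $X_k/s$, $k>n$, therefore does not depend on $s$.

Measure stocking factors and observations in units of $s$ as well. The set of plans in these units does not depend on $s$, and by (2) the profit of each such plan is affine in $s$. Thus $V_{n+1}$, as a function of $s$, is a finite-valued maximum of affine functions. It is convex, and hence continuous, on the open interval $s>\beta^{1/\lambda}$. It follows that $\ell_z$ is continuous on $(0,\infty)$. ∎
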